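# The Exact Order of Inertia for Strong Convergence of an Extragradient Algorithm on Monotone Polynomial Equilibrium Problems in Hilbert Spaces with Applications in Fixed-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial methods for equilibrium problems in Hilbert spaces usually come with weak convergence theorems. We show that enough inertia changes the mode of convergence. We consider solvable problems with finitely many convex polynomial constraints and a polynomial bifunction that is monotone on the whole space and convex in its second argument. We study a family of extragradient algorithms with an inertial factor $\theta_n$ and correction terms, which needs no knowledge of Lipschitz constants. A member of this family converges strongly on all such problems if and only if $1-\theta_n=O(1/n)$. No compactness, strong monotonicity, error bound or constraint qualification is assumed. With less inertia, strong convergence fails for a skew linear operator and one linear inequality. For non-polynomial data it can fail for every member of the family. As applications, we prove strong convergence of the fast Krasnosel'skiĭ–Mann iteration for splitting operators built from polynomial data. We also determine the non-summable parameter sequences for which the proximal point method solves all the above problems in norm.

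**Keywords:** equilibrium problems; inertial methods; strong convergence; convex polynomials; variational inequality problems; fixed point problems

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $f:\mathcal E\times\mathcal E\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1] reads:

$$\text{Find } u^*\in\mathcal K \text{ such that } f(u^*,y)\ge 0,\ \forall y\in\mathcal K. \tag{1}$$

The extragradient method of Korpelevich [2] was extended to (1) by Tran et al. [3], and Vinh and Muu [4] added an inertial term. Wairojjana, ur Rehman, De la Sen and Pakkaranang [5] combined inertia with relaxation and an adaptive stepsize:

$$\begin{cases}\varrho_n=u_n+\theta_n(u_n-u_{n-1}),\\ v_n=\arg\min\{\xi_nf(\varrho_n,y)+\frac12\|\varrho_n-y\|^2:y\in\mathcal K\},\\ z_n=\arg\min\{\xi_nf(v_n,y)+\frac12\|\varrho_n-y\|^2:y\in\mathcal K\},\\ u_{n+1}=(1-\beta_n)\varrho_n+\beta_nz_n.\end{cases}\tag{2}$$

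Here $\beta_n\in(0,1]$, $0\le\theta_n\le\theta<1$, and $\theta_n\|u_n-u_{n-1}\|\le\rho_n$ with $\sum\rho_n<\infty$. The stepsizes are generated from $\xi_0>0$ and a parameter $\mu\in(0,1)$. The theorem of [5] gives weak convergence, and the benefit of inertia is examined numerically. The only infinite-dimensional test problem there, Example 3, consists of a compact linear operator and one linear constraint. This suggests two questions. Is convergence strong when the data are so explicit? Does inertia affect the answer?

For general data, weak convergence cannot be improved. Counterexamples are due to Genel and Lindenstrauss [6], Güler [7] and Hundal [8]; see also [9,10], and [11] for FISTA. Strong convergence is known under symmetry, for even functions and odd operators [12,13], but a single inequality constraint destroys this symmetry. In finite dimensions, convex polynomial data can be treated by error bounds [14]. These fail in Hilbert spaces even for linear equations, because a compact injective operator has unit vectors with arbitrarily small residual.

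The usual remedy is to pull the iterates towards a fixed anchor [15]. Anchoring also gives the residual rate $O(1/n)$ [16,17]. Methods with Nesterov-type inertia and correction terms need no fixed anchor, and they reach the rate $o(1/n)$ with weakly convergent iterates; see [18–21]. For a nonexpansive mapping $T$, Boţ and Nguyen [18] proposed the iteration

$$x_{n+1}=x_n+\frac{n}{n+\alpha}\big(x_n-x_{n-1}-\sigma(r_n-r_{n-1})\big)-\frac{\sigma\alpha}{2(n+\alpha)}r_n,\qquad r_n=x_n-Tx_n, \tag{3}$$

where $x_0,x_1\in\mathcal E$, $\alpha>2$ and $\sigma\in(0,1]$.

In this article we study monotone polynomial problems, defined by conditions (f1)–(f3) below. Algorithm 1 allows inertia ranging from zero to Nesterov's order. Our main result, Theorem 3, states that it converges strongly on all solvable problems of this class exactly when

$$\sup_n\, n(1-\theta_n)<\infty. \tag{4}$$

To our knowledge, strong convergence of such momentum methods was not known even for monotone affine operators with linear inequality constraints.

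The algorithm and its energy function adapt the fast extragradient method [17] and its momentum and moving-anchor versions [20,21] to a general inertial sequence. The contribution lies in the strong convergence analysis. We show that the monotonicity kernel of a polynomial problem is comparable, up to dissipation terms, with a nonnegative kernel of finite rank. A combinatorial lemma then bounds squared displacement by dissipated energy. Kirchheim, Kopecká and Müller [22] obtained a bound of this form, by another method, for products of projections onto subspaces of finite dimension or codimension.

Section 2 collects definitions and known facts. Section 3 presents the algorithm and the main theorem. Sections 4 and 5 treat iteration (3) and the proximal point method. Section 6 shows that scheme (2) can fail on linear data and that Algorithm 1 can fail on non-polynomial data.

## 2. Preliminaries

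We write $P_{\mathcal K}$ for the metric projection, $N_{\mathcal K}$ for the normal cone and $\{e_j\}_{j\ge1}$ for the standard basis of $\ell^2$. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

A *polynomial* is a finite sum of maps $x\mapsto B(x,\dots,x)$ with $B$ bounded and multilinear, constants included. Polynomials are Lipschitz continuous on bounded sets.

**Lemma 1** ([23]). *Let $S\subset\mathcal E$ be nonempty. If $\lim\|s_n-y\|$ exists for every $y\in S$ and all weak sequential cluster points of $\{s_n\}$ lie in $S$, then $\{s_n\}$ converges weakly to a point of $S$.*

**Lemma 2** ([24]). *If $a_n,b_n\ge0$, $a_{n+1}\le a_n+b_n$ and $\sum b_n<\infty$, then $\{a_n\}$ converges.*

**Lemma 3** ([25,26]). *Let $V$ be a closed affine subspace, let $g_1,\dots,g_m$ be convex and Fréchet differentiable on $\mathcal E$, and let $\mathcal K=\{x\in V:g_i(x)\le0,\ \forall i\}$.*

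(i) *If no point of $V$ satisfies all the inequalities strictly, then some convex combination of the $g_i$ is nonnegative on $V$.*

(ii) *Otherwise, for $x\in\mathcal K$, every element of $N_{\mathcal K}(x)$ lies in $\sum_i\nu_i\nabla g_i(x)+(V-V)^\perp$ for some $\nu_i\ge0$ with $\nu_ig_i(x)=0$.*

We call (1) a *monotone polynomial problem* if the following conditions hold:

(f1) $f$ is a polynomial, and $f(x,x)=0$ and $f(x,\cdot)$ is convex for every $x\in\mathcal E$;

(f2) $f(x,y)+f(y,x)\le0$ for all $x,y\in\mathcal E$;

(f3) $\mathcal K=\{x\in V:g_1(x)\le0,\dots,g_m(x)\le0\}\ne\emptyset$, where $V$ is a closed affine subspace and the $g_i$ are convex polynomials on $\mathcal E$.

Put
$$F(x)=\nabla_2f(x,x),\qquad A=F+N_{\mathcal K}.$$
Since $\langle F(x),y-x\rangle\le f(x,y)$, the polynomial $F$ is monotone. Hence $A$ is maximal monotone, and its graph is sequentially closed in the weak-strong topology [26]. A point $u\in\mathcal K$ solves (1) exactly when it minimizes $f(u,\cdot)$ on $\mathcal K$, that is, when $0\in A(u)$. Every monotone polynomial $F$ arises in this way, from $f(x,y)=\langle F(x),y-x\rangle$.

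**Definition 1.** *A kernel $D:X\times X\to[0,\infty)$ has **finite type** if, for each $o\in X$, there are an integer $m$, a constant $C$ and maps $a,b:X\to\mathbb R^m_+$ such that*
$$C^{-1}a(p)\cdot b(p')\le D(p,p')+D(p,o)+D(p',o)\le C\,a(p)\cdot b(p'),\quad\forall p,p'\in X.$$
*A monotone operator $A$ has finite type if the kernel $D_A((x,\omega),(x',\omega'))=\langle\omega-\omega',x-x'\rangle$ on $\operatorname{gph}A$ does.*

Finite type is preserved by sums, by positive multiples, and by substituting a map into both arguments. A kernel satisfying $D(p,p')\lesssim D(p,o)+D(p',o)$ for all $p,p',o$ has finite type: take $a=(D(\cdot,o),1)$ and $b=(1,D(\cdot,o))$. In particular, $\|\Phi(p)-\Phi(p')\|^2$ has finite type for every map $\Phi:X\to\mathcal E$.

## 3. The Inertial Extragradient Algorithm for Problem (1) and Its Convergence Analysis

---

**Algorithm 1** (Inertial Extragradient Algorithm for Problem (1))

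**Initialization:** Choose $u_0\in\mathcal K$, $\xi>0$, $\mu,\beta,\delta\in(0,1)$ and a sequence $\{t_n\}$ with
$$t_0=1,\qquad 0\le t_{n+1}-t_n\le\delta .$$
Set $c_n=1+t_n-t_{n+1}$, $s_0=u_0$, $w_0=0$ and $n=0$.

**Step 1:** Compute
$$\varrho_n=u_n+\frac{s_n-u_n}{t_n},\qquad v_n=P_{\mathcal K}\Big[\varrho_n-\Big(1-\frac1{t_n}\Big)w_n\Big],\qquad u_{n+1}=P_{\mathcal K}[\varrho_n-\xi F(v_n)].$$

**Step 2:** If $\xi\|F(u_{n+1})-F(v_n)\|>\mu\|u_{n+1}-v_n\|$, halve $\xi$ and restart from $n=0$.

**Step 3:** Compute
$$w_{n+1}=\varrho_n-u_{n+1}+\xi\big(F(u_{n+1})-F(v_n)\big),\qquad s_{n+1}=s_n-\beta c_nw_{n+1}.$$
Increase $n$ by one and go to Step 1.

---

**Remark 1.** Eliminating $s_n$ gives, for $n\ge1$,
$$\varrho_n=u_n+\theta_n(u_n-u_{n-1})+\frac{t_{n-1}}{t_n}(\varrho_{n-1}-u_n)-\frac{\beta c_{n-1}}{t_n}w_n,\qquad \theta_n:=\frac{t_{n-1}-1}{t_n}.$$
Since $1/t_n\le1-\theta_n\le2/t_n$ and $t_n\le n+1$, condition (4) means that $t_n\asymp n$. The choice $t_n\equiv1$ gives a relaxed method of Tseng's type [27], and an eventually constant $t_n$ gives eventually constant inertia. The choice $t_n=1+n/(\alpha-1)$ with $\alpha>2$ gives Nesterov's factor $\theta_n=(n-1)/(n+\alpha-1)$.

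The characterization of the projection shows that $w_n\in\xi A(u_n)$ for $n\ge1$. We put
$$d_n=s_n-u_n,\qquad G_n=(t_n-1)^2\|w_n\|^2-2(t_n-1)\langle w_n,d_n\rangle .$$

**Lemma 4.** *Let $F$ be monotone. There is $\gamma\in(0,1)$, depending only on $\mu,\beta,\delta$, with the following property. Put $R_n=\beta G_n+2\gamma\|d_n\|^2$. At every iteration that reaches Step 3, and for every $y\in\mathcal E$,*
$$\begin{aligned}&\|s_{n+1}-y\|^2+R_{n+1}+2\beta c_n\langle w_{n+1},u_{n+1}-y\rangle\\&\quad+\gamma\Big(t_n\|w_{n+1}\|^2+t_n\|\varrho_n-u_{n+1}\|^2+\frac{\|s_n-u_{n+1}\|^2}{t_n}\Big)\le\|s_n-y\|^2+R_n.\end{aligned}\tag{5}$$

**Proof.** Write $t=t_n$, $c=c_n$, $w=w_{n+1}$, $z=\varrho_n-u_{n+1}$ and $d=s_n-u_{n+1}$. Then $d=(1-1/t)d_n+z$, and
$$t(u_{n+1}-u_n)=d_n-tz,\qquad (t-1)(u_{n+1}-u_n)=d-tz .$$
We have $t(t-1)\langle w-w_n,u_{n+1}-u_n\rangle\ge0$, by monotonicity if $n\ge1$ and trivially if $n=0$. Therefore
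$$2t\langle w,d-tz\rangle-2(t-1)\langle w_n,d_n-tz\rangle\ge0 .$$
Step 2 and the nonexpansiveness of $P_{\mathcal K}$ give $\|w-z\|\le\mu\|u_{n+1}-v_n\|\le\mu\|z-(1-1/t)w_n\|$. Hence
$$\|tz-(t-1)w_n\|^2-t^2\|w-z\|^2\ge(1-\mu^2)t^2\|w-z\|^2 .$$
Adding the last two displays, we obtain
$$t^2\|w\|^2-2t\langle w,d\rangle+(1-\mu^2)t^2\|w-z\|^2\le G_n .$$
Since $d=d_{n+1}+\beta cw$ and $t_{n+1}-1=t-c$, this reads
$$G_{n+1}+(2tc-c^2-2\beta tc)\|w\|^2-2c\langle w,d_{n+1}\rangle+(1-\mu^2)t^2\|w-z\|^2\le G_n. \tag{6}$$
The update of $s_n$ gives
$$\|s_{n+1}-y\|^2+2\beta c\langle w,d_{n+1}\rangle+2\beta c\langle w,u_{n+1}-y\rangle+\beta^2c^2\|w\|^2=\|s_n-y\|^2. \tag{7}$$
Add $\beta$ times (6) to (7). The terms $\langle w,d_{n+1}\rangle$ cancel. Because $1-\delta\le c\le1\le t$, the remaining squares satisfy
$$\beta(1-\beta)c(2t-c)\|w\|^2+\beta(1-\mu^2)t^2\|w-z\|^2\ge8\gamma t(\|w\|^2+\|z\|^2)$$
for a suitable $\gamma\in(0,1)$.

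Next, $d_{n+1}=(1-1/t)d_n+(z-\beta cw)$, so convexity of the squared norm yields
$$\|d_{n+1}\|^2+\|d_n\|^2/t\le\|d_n\|^2+2t(\|w\|^2+\|z\|^2). \tag{8}$$
Adding $2\gamma$ times (8) and using $\|d\|^2/t\le2\|d_n\|^2/t+2t\|z\|^2$ proves (5). $\square$

**Theorem 1.** *Let $\mathcal K$ be nonempty, closed and convex. Let $F:\mathcal E\to\mathcal E$ be monotone and Lipschitz continuous on bounded sets, and let $A=F+N_{\mathcal K}$ have a zero. Then Algorithm 1 restarts finitely many times. In its last run, $\{u_n\}$ converges weakly to a zero of $A$, and*
$$\sum_n\Big(t_n\|w_n\|^2+\frac{\|d_n\|^2}{t_n}\Big)<\infty,\qquad d_n\to0,\qquad t_n\|w_n\|\to0,\qquad R_n\to0. \tag{9}$$

**Proof.** Let $0\in A(y)$. Then $\langle w_n,u_n-y\rangle\ge0$, and so
$$G_n\ge\|(t_n-1)w_n-(s_n-y)\|^2-\|s_n-y\|^2.$$
Since $R_0=0$, inequality (5) gives, in every run,
$$\begin{aligned}(1-\beta)\|s_n-y\|^2&+\beta\|(t_n-1)w_n-(s_n-y)\|^2+2\gamma\|d_n\|^2\\&\le\|s_n-y\|^2+R_n\le\|u_0-y\|^2.\end{aligned} \tag{10}$$
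Thus $s_n$, $u_n$ and $(t_n-1)w_n$ are bounded independently of the run. The same follows for $\varrho_n$, $v_n$ and the trial point $u_{n+1}$. If $L>0$ is a Lipschitz constant of $F$ on a ball containing these points, no restart occurs once $\xi\le\mu/L$.

In the last run, the terms multiplied by $\gamma$ in (5) are summable. As $t_n\le t_{n+1}\le2t_n$, the series in (9) converges. By (8) and Lemma 2, $\|d_n\|$ converges. Its limit is zero because $\sum1/t_n=\infty$.

The Cauchy–Schwarz inequality gives $\sum|\langle w_n,d_n\rangle|<\infty$. Hence $\|s_n-y\|$ converges, by (7) and Lemma 2. The sequence $\|s_n-y\|^2+R_n$ is nonnegative and nonincreasing, so $G_n=\|(t_n-1)w_n-d_n\|^2-\|d_n\|^2$ converges as well. Since $w_n\to0$ and $d_n\to0$, the sequence $t_n\|w_n\|$ converges. Its limit is zero because $\sum(t_n\|w_n\|)^2/t_n<\infty$. Consequently $R_n\to0$.

Finally, the weak sequential cluster points of $\{s_n\}$ and $\{u_n\}$ coincide, and they are zeros of $A$ because $w_n\to0$. Lemma 1 completes the proof. $\square$

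We now turn to strong convergence. For a monotone map $F$ and a differentiable convex function $g$, put
$$\Delta_F(x,y)=\langle F(x)-F(y),x-y\rangle,\qquad B_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle .$$
The next lemma takes the place of the symmetry assumptions of [12,13].

**Lemma 5.** *Let $F$ be a monotone polynomial and $g$ a convex polynomial on $\mathcal E$. With constants depending only on the degrees,*
$$\Delta_F(x,y)\lesssim\Delta_F(x,z)+\Delta_F(y,z),\qquad B_g(y,x)\asymp\Delta_{\nabla g}(x,y),\qquad\forall x,y,z\in\mathcal E .$$

**Proof.** We may assume that $z=0$ and $F(0)=0$. The real polynomial $\phi(\tau)=\langle F(\tau x),x\rangle$ is nondecreasing and vanishes at $0$, so $\max_{[0,1]}|\phi|=\phi(1)$. All norms on real polynomials of bounded degree are equivalent. Hence
$$\Delta_F(-x,0)=|\phi(-1)|\lesssim\phi(1)=\Delta_F(x,0),$$
and likewise for $y$. When we sum over all four choices of signs, the mixed terms cancel:
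$$\sum_{\pm,\pm}\Delta_F(\pm x,\pm y)=2\sum_\pm\big(\Delta_F(\pm x,0)+\Delta_F(\pm y,0)\big).$$
Every term on the left is nonnegative, which proves the first assertion.

The polynomial $\psi(\tau)=\langle\nabla g(x+\tau(y-x))-\nabla g(x),y-x\rangle$ is nonnegative and nondecreasing on $[0,1]$. Its $L^1$ norm there is $B_g(y,x)$, and its maximum is $\Delta_{\nabla g}(x,y)$. Equivalence of norms gives the second assertion. $\square$

**Lemma 6.** *Under* (f1)–(f3)*, the operator $A=F+N_{\mathcal K}$ has finite type.*

**Proof.** We first reduce to case (ii) of Lemma 3. In case (i), a convex combination $g=\sum\pi_ig_i$ is nonnegative on $V$. The set $V'=\{x\in V:g(x)=0\}$ is closed and convex, and it contains $\mathcal K$. It is affine, since a polynomial that vanishes on a segment vanishes on the whole line.

Each $g_i$ with $\pi_i>0$ is both convex and concave on $V'$, and it vanishes on $\mathcal K$. Replace $V$ by the common zero set of these functions in $V'$ and delete these constraints. This leaves $\mathcal K$ unchanged. After finitely many repetitions, case (ii) applies, possibly with no inequalities left.

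For each $p=(x,\omega)\in\operatorname{gph}A$, fix multipliers $\nu_i$ for $\omega-F(x)$ as in Lemma 3(ii). Primes refer to a second point $p'$. Since $\nu_ig_i(x)=0$ and $g_i(x')\le0$,
$$\nu_i\langle\nabla g_i(x),x-x'\rangle=\nu_i\big(B_{g_i}(x',x)+|g_i(x')|\big).$$
Write $\Delta_i=\Delta_{\nabla g_i}$. Lemma 5 gives
$$D_A(p,p')\asymp\Delta_F(x,x')+\sum_i\nu_i\big(\Delta_i(x,x')+|g_i(x')|\big)+\sum_i\nu_i'\big(\Delta_i(x,x')+|g_i(x)|\big). \tag{11}$$

Fix $o=(x^\circ,\omega^\circ)\in\operatorname{gph}A$, and put $\kappa=D_A(p,o)$ and $h_i=\Delta_i(x,x^\circ)+|g_i(x)|$. By (11),
$$\Delta_F(x,x^\circ)+\sum_i\nu_i\Delta_i(x,x^\circ)\lesssim\kappa.$$
The first assertion of Lemma 5, applied to $F$ and to $\nabla g_i$, now shows that
$$\Delta_F(x,x')\lesssim\kappa+\kappa',\qquad \kappa+\nu_i\Delta_i(x,x')\asymp\kappa+\nu_i\Delta_i(x',x^\circ).$$
The same holds with $p$ and $p'$ exchanged. Therefore
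$$D_A(p,p')+\kappa+\kappa'\asymp\kappa+\kappa'+\sum_i\nu_ih_i'+\sum_ih_i\nu_i' .$$
The right side equals $a(p)\cdot b(p')$ for $a=(\kappa,1,\nu,h)$ and $b=(1,\kappa,h,\nu)$. $\square$

Square-summable steps do not by themselves make a sequence converge. The next lemma shows that they do when squared distances are described by a nonnegative kernel of finite rank. For a sequence $\{\eta_l\}$ of numbers or vectors, we write $\eta(i,j]=\eta_{i+1}+\dots+\eta_j$.

**Lemma 7.** *Let $Z_0,\dots,Z_N\in\mathcal E$, $\eta_j\ge0$, $a_j,b_j\in\mathbb R^m_+$ and $C\ge1$. Suppose that, for all $0\le i<j\le N$,*

(a) $\|Z_j-Z_{j-1}\|^2\le C\eta_j$;

(b) $\|Z_j-Z_i\|^2\le C\big(a(i,j]\cdot b_j+\eta(i,j]\big)$;

(c) $a(i,j]\cdot b_j\le C\big(\|Z_j-Z_i\|^2+\eta(i,j]\big)$.

*Then $\|Z_j-Z_i\|^2\lesssim\eta(i,j]$ for all $i<j$, with a constant depending only on $m$ and $C$.*

**Proof.** We use induction on $m$. The case $m=0$ is (b). Let $m\ge1$, and denote coordinates by superscripts.

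Fix $i<j$ and a coordinate $k$. On the interval $[i,j]$, delete this coordinate and replace $\eta_l$ by $\eta_l+a_l^k\max_{i<r\le j}b_r^k$. Conditions (a)–(c) persist with the same $C$. The induction hypothesis gives
$$\|Z_j-Z_i\|^2\lesssim\eta(i,j]+a^k(i,j]\max_{i<l\le j}b_l^k. \tag{12}$$

*Claim.* Let $Q=16C^2m$, let $S\subset\{1,\dots,m\}$, and let $v_k>0$ for $k\in S$. Suppose that, for every $l\in(i,j]$, all the numbers $v_kb_l^k$ with $k\in S$ are at most $Q$, and at least one of them is at least $1$. Then $\|Z_j-Z_i\|^2\lesssim\eta(i,j]$, with a constant independent of the weights $v_k$.

We prove the claim by induction on $|S|$. If $S$ is empty, the hypothesis forces $i=j$. Otherwise fix $k\in S$. Let $l_1<\dots<l_r$ be the indices in $(i,j]$ with $v_kb_l^k\ge1$, and put $l_0=i$. The claim for $S\setminus\{k\}$ applies to each interval $(l_{q-1},l_q-1]$ and to $(l_r,j]$. Together with (a), it gives
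$$\|Z_{l_q}-Z_{l_{q-1}}\|^2\lesssim\eta(l_{q-1},l_q],\qquad\|Z_j-Z_{l_r}\|^2\lesssim\eta(l_r,j].$$
If $r=0$, we are done. Otherwise, (c) gives
$$a^k(l_{q-1},l_q]/v_k\le a(l_{q-1},l_q]\cdot b_{l_q}\lesssim\eta(l_{q-1},l_q].$$
Sum over $q$ and use $b_l^k\le Q/v_k$ in (12). This yields $\|Z_{l_r}-Z_i\|^2\lesssim\eta(i,l_r]$, and one use of the triangle inequality proves the claim.

Conditions (a)–(c) pass to subintervals. It therefore suffices to prove $H^2\lesssim\eta$, where $H=\max_l\|Z_l-Z_0\|$ and $\eta=\eta(0,N]$. Put $\vartheta=1/(10C)$. We may assume that $C\eta<\vartheta^2H^2$.

Choose $j$ with $\|Z_j-Z_0\|=H$. Let $i$ be the last index before $j$ with $\|Z_j-Z_i\|>\vartheta H$. For $l\in(i,j]$, we have $\|Z_l-Z_0\|\ge H/2$ and, by (a), $\|Z_l-Z_i\|\le3\vartheta H$. Conditions (b) and (c) give
$$a(0,i]\cdot b_l=a(0,l]\cdot b_l-a(i,l]\cdot b_l\ge\frac{H^2}{4C}-\eta-C(9\vartheta^2H^2+\eta)\ge\frac{H^2}{8C}.$$
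Condition (c) also gives $a(0,i]\cdot b_l\le a(0,l]\cdot b_l\le2CH^2$. So the claim applies with $v_k=8Cm\,a^k(0,i]/H^2$ and $S=\{k:v_k>0\}$. We conclude that $\vartheta^2H^2<\|Z_j-Z_i\|^2\lesssim\eta$. $\square$

The following criterion is independent of Algorithm 1. For positive numbers $\lambda_n$, we always write $\Lambda_n=\lambda_1+\dots+\lambda_n$ and $\Lambda_0=0$.

**Theorem 2.** *Let $A$ be a maximal monotone operator of finite type that has a zero. Let $\lambda_n>0$ with $\Lambda_n\to\infty$. Suppose that $\omega_n\in A(x_n)$ and $s_n=s_{n-1}-\lambda_n\omega_n$ for $n\ge1$, and that*
$$\sum_n\lambda_n\Big(\Lambda_n\|\omega_n\|^2+\frac{\|x_n-s_n\|^2}{\Lambda_n}\Big)<\infty. \tag{13}$$
*Then $\{s_n\}$ converges strongly to a zero of $A$.*

**Proof.** After a translation, $0\in A(0)$. Put $p_n=(x_n,\omega_n)$, $\kappa_n=\langle\omega_n,x_n\rangle\ge0$ and
$$\zeta_n=\kappa_n+\Lambda_n\|\omega_n\|^2+\|x_n-s_n\|^2/\Lambda_n .$$
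We have
$$\|s_{n-1}\|^2-\|s_n\|^2=2\lambda_n\kappa_n+2\lambda_n\langle\omega_n,s_n-x_n\rangle+\lambda_n^2\|\omega_n\|^2 .$$
The last two terms are absolutely summable by (13). Therefore
$$\sum_n\lambda_n\zeta_n<\infty,\qquad\big|\|s_{n-1}\|^2-\|s_n\|^2\big|\le2\lambda_n\zeta_n. \tag{14}$$

*Blocks.* Let $n_0=0$, and let $n_j$ be the first $n>n_{j-1}$ with $\Lambda_n\ge2\Lambda_{n_{j-1}}$. Put
$$I_j=(n_{j-1},n_j],\qquad S_j=\Lambda_{n_j},\qquad\varepsilon_j=\sum_{n\in I_j}\lambda_n\zeta_n.$$
In the sum $\sum_{n\in I_j}\lambda_n/\Lambda_n$, the last term is at most $1$, and the other terms add up to at most $1$. The Cauchy–Schwarz inequality gives
$$\sum_{n\in I_j}\|s_n-s_{n-1}\|\le\sqrt{2\varepsilon_j}. \tag{15}$$
The indices with $S_j/2<\Lambda_n\le S_j$ belong to $I_j$, and their $\lambda_n$ add up to at least $S_j/2$. So one of them, say $k_j$, satisfies $S_j\zeta_{k_j}\le2\varepsilon_j$. With $Z_j=s_{k_j}$, we get
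$$S_j\kappa_{k_j}\le2\varepsilon_j,\qquad S_j^2\|\omega_{k_j}\|^2\le4\varepsilon_j,\qquad\|x_{k_j}-Z_j\|^2\le2\varepsilon_j. \tag{16}$$

*Distances between the points $Z_j$.* Fix $1\le i<j$. Write $k=k_j$ and $E=\varepsilon_i+\dots+\varepsilon_j$, and let $\sum'$ denote summation over $k_i<n\le k$. From
$$D_A(p_n,p_k)=\kappa_n-\langle\omega_n,x_k\rangle-\langle\omega_k,x_n-x_k\rangle$$
we obtain
$$\sum\nolimits'\lambda_nD_A(p_n,p_k)=\sum\nolimits'\lambda_n\kappa_n+\langle Z_j-Z_i,x_k\rangle-\sum\nolimits'\lambda_n\langle\omega_k,x_n-x_k\rangle. \tag{17}$$
Since $\sum'\lambda_n\Lambda_n\le S_j^2$, the Cauchy–Schwarz inequality gives
$$\sum\nolimits'\lambda_n\|x_n-s_n\|\le S_j\sqrt E,\qquad\sum\nolimits'\lambda_n\|s_n-Z_j\|\le\sum\nolimits'\lambda_n\Lambda_n\|\omega_n\|\le S_j\sqrt E .$$
In the second estimate we used $\|s_n-Z_j\|\le\sum_{n<l\le k}\lambda_l\|\omega_l\|$ and exchanged the order of summation. By (16), we also have $\sum'\lambda_n\|Z_j-x_k\|\le S_j\sqrt{2E}$ and $\|\omega_k\|\le2\sqrt E/S_j$. Hence the last sum in (17) has absolute value at most $8E$.

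Moreover,
$$\langle Z_j-Z_i,x_k\rangle=\tfrac12\|Z_j-Z_i\|^2+\tfrac12(\|Z_j\|^2-\|Z_i\|^2)+\langle Z_j-Z_i,x_k-Z_j\rangle .$$
By (14) and (16), the last two terms have total absolute value at most $\frac14\|Z_j-Z_i\|^2+3E$. Also $\sum'\lambda_n\kappa_n\le E$ and $\sum'\lambda_n\kappa_k\le2E$. Altogether,
$$\tfrac14\|Z_j-Z_i\|^2-11E\le\sum\nolimits'\lambda_n\big(D_A(p_n,p_k)+\kappa_n+\kappa_k\big)\le\tfrac34\|Z_j-Z_i\|^2+15E. \tag{18}$$

*Conclusion.* Take the maps $a,b$ of Definition 1 at $o=(0,0)$. For $l\ge2$, set
$$a_l=\sum_{k_{l-1}<n\le k_l}\lambda_na(p_n),\qquad b_l=b(p_{k_l}),\qquad\eta_l=\varepsilon_{l-1}+\varepsilon_l .$$
The middle expression in (18) is comparable with $a(i,j]\cdot b_j$, and $E\le\eta(i,j]$. This gives (b) and (c) of Lemma 7, while (15) gives (a). The constants do not depend on $i$ or $j$.

Hence $\|Z_j-Z_i\|^2\lesssim\eta(i,j]$. Since $\sum\eta_l<\infty$, the sequence $\{Z_j\}$ is Cauchy. By (15), the whole sequence $\{s_n\}$ converges to the same limit. By (16), $x_{k_j}$ tends to this limit and $\omega_{k_j}\to0$, so the limit is a zero of $A$. $\square$

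For the converse, we lead the iterates along quarter circles from $e_1$ to $e_2$, from $e_2$ to $e_3$, and so on. Such paths go back to [6,8]. Here the path is produced by a linear operator and a single inequality, which is alternately inactive and active.

**Lemma 8.** *Let $B\ge1$, $L>0$, $\lambda_n>0$ and $\Gamma_n\ge\lambda_n^2$, and suppose that*
$$\liminf_{N\to\infty}(\Gamma_1+\dots+\Gamma_N)/\Lambda_N^2=0. \tag{19}$$
*Then there are a compact skew linear operator $M$ on $\ell^2$ with $\|M\|\le L$ and a half-space $\mathcal K=\{x:\langle b,x\rangle\ge0\}$ containing $e_1$ such that the following statements hold for $A=M+N_{\mathcal K}$.*

(i) *The only zero of $A$ is $0$.*

(ii) *Let $s_0=e_1$, $\|s_n\|\le B$ and $R_n\in\mathbb R$. Suppose that*
$$\|s_n-y\|^2+R_n\le\|s_{n-1}-y\|^2+R_{n-1}-2\lambda_n\langle\omega,s_{n-1}-y\rangle+\Gamma_n\|\omega\|^2 \tag{20}$$
*for all $n\ge1$ and all $(y,\omega)\in\operatorname{gph}A$ with $\|y\|\le2$. Then $\|s_n\|\ge1/2$ whenever $R_0-R_n\le1/10$.*

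**Proof.** Let $\varepsilon\in(0,\min\{1,L\})$ be small, and put $\varepsilon_j=2^{-j}\varepsilon$. All constants in $O(\cdot)$ below are absolute. Condition (19) implies $\Lambda_N\to\infty$. So we can choose $0=N_0<N_1<\cdots$ such that the numbers
$$\Omega_j=\frac{\pi}{2(\Lambda_{N_j}-\Lambda_{N_{j-1}})}$$
satisfy
$$\Omega_1\le\varepsilon,\qquad\Omega_{j+1}\le\varepsilon_j\Omega_j,\qquad\Omega_j^2\sum_{n\le N_j}\Gamma_n\le\varepsilon_j. \tag{21}$$
Write $p_k=e_{2k-1}$ and $q_k=e_{2k}$. Define
$$Mp_k=-\Omega_{2k-1}q_k,\qquad Mq_k=\Omega_{2k-1}p_k,\qquad b=\sum_kb_kp_k,$$
where $b_1=1$ and $b_{k+1}=b_k\Omega_{2k}/\Omega_{2k-1}$. The operator $M$ is compact and skew, and $\|M\|=\Omega_1\le L$. The numbers $m_k=\Omega_{2k-1}/b_k$ satisfy
$$m_kb_{k+1}=\Omega_{2k},\qquad m_{k+1}/m_k=\Omega_{2k+1}/\Omega_{2k}\le\varepsilon_{2k}.$$
If $0\in A(x)$, then $Mx=\nu b$ for some $\nu\ge0$. Thus $\langle x,p_k\rangle=0$ and $\langle x,q_k\rangle=\nu/m_k$. Since $m_k\to0$, we get $\nu=0$ and $x=0$. This proves (i).

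For $\tau\in[0,\pi/2]$ we define pairs $(Y_j(\tau),W_j(\tau))\in\operatorname{gph}A$. For $j=2k-1$, let
$$Y_j=\cos\tau\,p_k+\sin\tau\,q_k\in\mathcal K,\qquad W_j=MY_j=-\Omega_jY_j' .$$
For $j=2k$, let
$$Y_j=\cos\tau\sum_{i\le k}\frac{m_k}{m_i}q_i+\sin\tau\Big(p_{k+1}-\frac{b_{k+1}}{b_k}p_k\Big),\qquad W_j=MY_j-m_k\cos\tau\;b .$$
Here $\langle b,Y_j\rangle=0$ and $m_k\cos\tau\ge0$, so $W_j\in A(Y_j)$. A direct computation gives
$$\frac{W_{2k}}{\Omega_{2k}}=-\cos\tau\sum_{i>k}\frac{b_i}{b_{k+1}}p_i+\sin\tau\Big(q_k-\frac{\Omega_{2k+1}}{\Omega_{2k}}q_{k+1}\Big).$$
In both cases, therefore,
$$Y_j=\cos\tau\,e_j+\sin\tau\,e_{j+1}+O(\varepsilon_j),\qquad Y_j'+W_j/\Omega_j=O(\varepsilon_j),\qquad Y_j''=-Y_j .$$

Put $y_0=e_1$. For $N_{j-1}<n\le N_j$, let $(y_n,\omega_n)$ be the value of $(Y_j,W_j)$ at $\tau=\Omega_j(\Lambda_n-\Lambda_{N_{j-1}})$. Taylor's formula gives
$$y_n-y_{n-1}+\lambda_n\omega_n=O(\varepsilon_j\Omega_j\lambda_n+\Omega_j^2\lambda_n^2),$$
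with an additional $O(\varepsilon_j)$ at the first index of each block. Also $\|\omega_n\|=O(\Omega_j)$. By (21) and $\lambda_n^2\le\Gamma_n$,
$$\sum_n\big(\|y_n-y_{n-1}+\lambda_n\omega_n\|+\Gamma_n\|\omega_n\|^2\big)=O(\varepsilon).$$
For small $\varepsilon$, we have $0.9\le\|y_n\|\le2$. Apply (20) to $(y_n,\omega_n)$ and use
$$\|s_{n-1}-y_n\|^2\le\|s_{n-1}-y_{n-1}\|^2+2\langle y_{n-1}-y_n,s_{n-1}-y_n\rangle .$$
It follows that $\|s_n-y_n\|^2+R_n$ increases at step $n$ by at most
$$2(B+2)\|y_n-y_{n-1}+\lambda_n\omega_n\|+\Gamma_n\|\omega_n\|^2.$$
Hence $\|s_n-y_n\|^2\le R_0-R_n+O(B\varepsilon)$. Choose $\varepsilon$ so that the last term is at most $0.06$. If $R_0-R_n\le0.1$, then $\|s_n\|\ge0.9-0.4=1/2$. $\square$

We can now prove the main result. The sequence $\{u_n\}$ is that of the last run.

**Theorem 3.** *Fix the parameters $\xi,\mu,\beta,\delta,\{t_n\}$ of Algorithm 1, and let $\theta_n=(t_{n-1}-1)/t_n$.*

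(i) *Suppose that $\sup_nn(1-\theta_n)<\infty$. Then, for every solvable problem* (1) *satisfying* (f1)–(f3) *and every $u_0\in\mathcal K$, the sequence $\{u_n\}$ converges strongly to a solution. Moreover, $\operatorname{dist}(0,A(u_n))=o(1/n)$.*

(ii) *Suppose that $\sup_nn(1-\theta_n)=\infty$. Then there are a compact skew linear operator $M$ on $\ell^2$, a closed half-space $\mathcal K$ and a point $u_0\in\mathcal K$ such that, for $f(x,y)=\langle Mx,y-x\rangle$, the sequence $\{u_n\}$ converges weakly but not strongly to the unique solution.*

**Proof.** (i) By Lemma 6, $A$ has finite type. Take $x_n=u_n$, $\omega_n=w_n/\xi$ and $\lambda_n=\beta\xi c_{n-1}$, where $\xi$ is the final stepsize. Then $\lambda_n\asymp1$ and $\Lambda_n\asymp n\asymp t_n$, so (9) implies (13). By Theorem 2, $\{s_n\}$ converges strongly to a solution. By (9), $\{u_n\}$ has the same limit and $\|w_n\|=o(1/n)$.

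(ii) Put $\lambda_n=\beta\xi c_{n-1}$ and $\Gamma_n=\lambda_n^2t_{n-1}/\gamma$. By Remark 1, $\liminf t_N/N=0$. Since
$$\frac{\Gamma_1+\dots+\Gamma_N}{\Lambda_N^2}\le\frac{t_N}{\gamma(1-\delta)^2N},$$
condition (19) holds. Take $M$ and $\mathcal K$ from Lemma 8 with $L=\mu/\xi$ and $B=(1-\beta)^{-1/2}$, and start at $u_0=e_1$. No restart occurs, and (10) gives $\|s_n\|\le B$.

For $(y,\omega)\in\operatorname{gph}A$, monotonicity and Young's inequality give
$$\begin{aligned}2\beta c_{n-1}\langle w_n,u_n-y\rangle&\ge2\lambda_n\langle\omega,u_n-y\rangle\\&\ge2\lambda_n\langle\omega,s_{n-1}-y\rangle-\Gamma_n\|\omega\|^2-\gamma\frac{\|s_{n-1}-u_n\|^2}{t_{n-1}} .\end{aligned}$$
Thus (5) implies (20). Since $R_0=0$, $R_n\to0$ and $d_n\to0$, Lemma 8 gives $\liminf\|u_n\|\ge1/2$. On the other hand, $u_n\rightharpoonup0$ by Theorem 1. $\square$

## 4. Applications to Fixed Point Problems

Let $\mathcal T$ be the smallest class of mappings of $\mathcal E$ that is closed under compositions and convex combinations and contains:

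(i) all affine nonexpansive mappings;

(ii) the reflected resolvents $2(I+\lambda A)^{-1}-I$, where $\lambda>0$ and $A$ comes from a monotone polynomial problem.

All members of $\mathcal T$ are nonexpansive. The class contains the cyclic and averaged projection operators for sets of the form (f3). It also contains the Douglas–Rachford operator of any two operators $A$ as in (ii).

We use the following result of Boţ and Nguyen [18]. If $T:\mathcal E\to\mathcal E$ is nonexpansive and has a fixed point, $\alpha>2$ and $\sigma\in(0,1]$, then the sequence (3) satisfies
$$\sum_nn\big(\|x_{n+1}-x_n\|^2+\|r_n\|^2\big)<\infty,\qquad\|x_{n+1}-x_n\|+\|r_n\|=o(1/n), \tag{22}$$
and converges weakly to a fixed point.

**Corollary 1.** *Let $T\in\mathcal T$ have a fixed point, and let $\alpha>2$ and $\sigma\in(0,1]$. Then the sequence* (3) *converges strongly to a fixed point of $T$.*

**Proof.** Put $H_T(x,y)=\|x-y\|^2-\|Tx-Ty\|^2$. For a mapping in (i), this is a squared seminorm of $x-y$. For a mapping in (ii), it equals $4\lambda D_A(\Phi x,\Phi y)$, where $\Phi x=(Jx,(x-Jx)/\lambda)$ and $J=(I+\lambda A)^{-1}$. Both kernels have finite type, the second by Lemma 6. Furthermore,
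$$H_{ST}(x,y)=H_T(x,y)+H_S(Tx,Ty),$$
$$H_{\tau S+(1-\tau)T}(x,y)=\tau H_S(x,y)+(1-\tau)H_T(x,y)+\tau(1-\tau)\|(S-T)x-(S-T)y\|^2 .$$
So $H_T$ has finite type for every $T\in\mathcal T$. The identity
$$2\Delta_{I-T}(x,y)=H_T(x,y)+\|(I-T)x-(I-T)y\|^2$$
shows that the maximal monotone operator $I-T$ has finite type.

Define
$$s_n=x_{n+1}+\frac{n+1}{\alpha-1}(x_{n+1}-x_n+\sigma r_n).$$
Multiplying (3) by $n+\alpha$ and rearranging gives
$$s_n=s_{n-1}-\lambda r_n,\qquad\lambda=\frac{\sigma(\alpha-2)}{2(\alpha-1)}>0.$$
Also $\|s_n-x_n\|\lesssim n(\|x_{n+1}-x_n\|+\|r_n\|)$ for $n\ge1$. By (22), condition (13) holds with $\omega_n=r_n$ and $\lambda_n=\lambda$, and $s_n-x_n\to0$. Theorem 2, applied to $I-T$, completes the proof. $\square$

## 5. Application to Variational Inequality Problems

Let $F$ be a monotone polynomial on $\mathcal E$, and let $\mathcal K$ satisfy (f3). Consider the problem

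$$\text{Find } u^*\in\mathcal K\text{ such that }\langle F(u^*),y-u^*\rangle\ge0,\ \forall y\in\mathcal K, \tag{23}$$

and the proximal point method [28]
$$u_n=(I+\lambda_nA)^{-1}u_{n-1},\qquad A=F+N_{\mathcal K}. \tag{24}$$
For a maximal monotone operator with a zero, Brézis and Lions [29] proved weak convergence when $\sum\lambda_n^2=\infty$. The next result gives the exact condition for strong convergence on polynomial problems. Geometrically increasing parameters satisfy it, while $\lambda_n=n^p$ with $p\ge0$ does not.

**Corollary 2.** *Let $\lambda_n>0$ and $\sum\lambda_n=\infty$. The method* (24) *converges strongly to a solution for every real Hilbert space, every solvable problem* (23) *and every $u_0$ if and only if*
$$\sup_n\frac{(\lambda_1+\dots+\lambda_n)^2}{\lambda_1^2+\dots+\lambda_n^2}<\infty. \tag{25}$$

**Proof.** Put $\omega_n=(u_{n-1}-u_n)/\lambda_n\in A(u_n)$. For a solution $y$, telescoping $\|u_{n-1}-y\|^2-\|u_n-y\|^2$ gives
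$$\sum_n\big(2\lambda_n\langle\omega_n,u_n-y\rangle+\lambda_n^2\|\omega_n\|^2\big)\le\|u_0-y\|^2. \tag{26}$$
Monotonicity gives $\langle\omega_n-\omega_{n+1},\omega_{n+1}\rangle\ge0$, so $\|\omega_n\|$ is nonincreasing. Under (25),
$$\sum_{n\le N}\lambda_n\Lambda_n\le\Lambda_N^2\lesssim\sum_{n\le N}\lambda_n^2\qquad\text{for all }N.$$
Summation by parts yields $\sum\lambda_n\Lambda_n\|\omega_n\|^2\lesssim\sum\lambda_n^2\|\omega_n\|^2<\infty$. Theorem 2 applies with $x_n=s_n=u_n$.

If (25) fails, then (19) holds with $\Gamma_n=\lambda_n^2$. Take the problem of Lemma 8 with $B=L=1$, and let $u_0=e_1$. For $(y,\omega)\in\operatorname{gph}A$, nonexpansiveness of the resolvent gives
$$\|u_n-y\|\le\|u_{n-1}-y-\lambda_n\omega\|.$$
This implies $\|u_n\|\le1$, and its square is (20) with $s_n=u_n$ and $R_n=0$. Hence $\|u_n\|\ge1/2$ for all $n$, although $0$ is the only solution. $\square$

For minimization, condition (25) is unnecessary. Thus Güler's phenomenon [7] cannot occur in a convex polynomial program.

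**Corollary 3.** *Let $\mathcal K$ satisfy* (f3)*, and let $F=\nabla\varphi$, where $\varphi$ is a convex polynomial on $\mathcal E$ that attains its minimum on $\mathcal K$. If $\lambda_n>0$ and $\sum\lambda_n=\infty$, then* (24) *converges strongly to a minimizer.*

**Proof.** Let $y$ be a minimizer. The subgradient inequality gives $\varphi(u_{n-1})-\varphi(u_n)\ge\lambda_n\|\omega_n\|^2$ for $n\ge2$. It also gives $\varphi(u_l)-\varphi(y)\le\langle\omega_l,u_l-y\rangle$. By (26),
$$\sum_n\lambda_n\Lambda_{n-1}\|\omega_n\|^2=\sum_l\lambda_l\sum_{n>l}\lambda_n\|\omega_n\|^2\le\sum_l\lambda_l\big(\varphi(u_l)-\varphi(y)\big)<\infty .$$
Adding $\sum\lambda_n^2\|\omega_n\|^2<\infty$ gives (13) with $x_n=s_n=u_n$, and Theorem 2 applies. $\square$

## 6. Examples

Weak and strong convergence coincide in finite dimensions, so the examples are analytical. The first shows that the summable inertia in (2) is not enough, even for a compact linear operator and one linear inequality.

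**Example 1.** *Fix the parameters of scheme* (2) *as in* [5, Algorithm 1]*, with $\sum\beta_n=\infty$. There are a compact skew linear operator $M$ on $\ell^2$, a closed half-space $\mathcal K$ and starting points such that $f(x,y)=\langle Mx,y-x\rangle$ has $0$ as its only equilibrium, while $\liminf\|u_n\|>0$ for every admissible choice of $\{\theta_n\}$.*

**Proof.** Put $\lambda_n=\beta_{n-1}\xi_0$ and $\Gamma_n=\beta_{n-1}\xi_0^2/(1-\mu)$. These satisfy (19). Apply Lemma 8 with $B=2$ and $L=\mu/\xi_0$. The Lipschitz-type constants of $f$ are $\|M\|/2$, so $\xi_n\equiv\xi_0$ by [5, Lemma 6].

Let $(y,\omega)\in\operatorname{gph}A$. The optimality conditions for $v_n$ and $z_n$, together with $\xi_0\|M\|\le\mu$, give the usual extragradient inequality
$$\|z_n-y\|^2\le\|\varrho_n-y\|^2-(1-\mu)\|\varrho_n-v_n\|^2+2\xi_0\langle Mv_n,y-v_n\rangle .$$
Here $\langle Mv_n,y-v_n\rangle=\langle My,y-v_n\rangle\le\langle\omega,y-v_n\rangle$. Young's inequality and convexity yield
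$$\|u_{n+1}-y\|^2\le\|\varrho_n-y\|^2-2\lambda_{n+1}\langle\omega,\varrho_n-y\rangle+\Gamma_{n+1}\|\omega\|^2. \tag{27}$$

Start at $u_{-1}=u_0=re_1$ with $r>80\sum\rho_n$, and put $s_n=\varrho_n/r$. Taking $y=\omega=0$ in (27) shows that $\|s_n\|\le2$ and $\|u_n\|\le2r$. For $\|y\|\le2$, it follows that
$$\|s_n-y\|^2\le\|u_n/r-y\|^2+8\rho_n/r.$$
The graph of $A$ is a cone, so (27) gives (20) with $R_n=(8/r)\sum_{i>n}\rho_i\in[0,1/10]$. Hence $\|\varrho_n\|\ge r/2$ for all $n$. In particular, the stopping test $\varrho_n=v_n$ of [5] is never met, and $\liminf\|u_n\|\ge r/2$. $\square$

The second example shows that Theorem 3(i) needs a structural assumption on the data. It uses slowly turning cones, in the spirit of Hundal [8].

**Example 2.** *For every choice of parameters in Algorithm 1, there is a convex function $\varphi$ on $\ell^2$, with Lipschitz gradient and unique minimizer $0$, such that the algorithm does not converge strongly for $F=\nabla\varphi$, $\mathcal K=\ell^2$ and $u_0=e_1$.*

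**Proof.** For $\tau=j\pi/2+\psi$, with an integer $j\ge0$ and $\psi\in[0,\pi/2)$, let
$$C(\tau)=\{x\ge0:\ x_1=\dots=x_j=0,\ x_{j+2}\cos\psi\ge x_{j+1}\sin\psi\}.$$
These closed convex cones decrease to $\{0\}$. Rotations in coordinate planes show that $\operatorname{dist}(x,C(\tau+h))\le h\|x\|$ for $x\in C(\tau)$. Put
$$h_k=\frac1{k+3},\qquad C_k=C(h_1+\dots+h_k),\qquad m_k=\frac12\prod_{i=1}^k(1-9h_i^2).$$
Then $\bigcap C_k=\{0\}$ and $\inf m_k>0$.

We take $\varphi=\frac12\sum_{i\ge1}\varepsilon_i\operatorname{dist}(\cdot,C_i)^2$ with $\varepsilon_i>0$ and $\sum\varepsilon_i\le\mu/\xi$. Let $F_k=\sum_{i=1}^k\varepsilon_i(I-P_{C_i})$. No restart occurs for $F_k$ or for $\nabla\varphi$. Since
$$\langle F_k(x),x\rangle=\sum_{i=1}^k\varepsilon_i\operatorname{dist}(x,C_i)^2, \tag{28}$$
the zero set of $F_k$ is $C_k$ for $k\ge1$.

We choose the $\varepsilon_k$ and increasing indices $N_k$ inductively so that the run for $F_k$ satisfies, at $n=N_k$,
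$$\|s_n\|>m_k,\qquad\operatorname{dist}(s_n,C_{k+1})<2h_{k+1}\|s_n\|,\qquad|R_n|<h_{k+1}^2\|s_n\|^2. \tag{29}$$
For $k=0$, take $N_0=0$.

Suppose that stage $k$ is complete. The remaining terms change $F_k(x)$ by at most $\|x\|\sum_{i>k}\varepsilon_i$, and finitely many iterates depend continuously on this perturbation. So there is $\eta_k\in(0,\mu/\xi]$ such that (29) persists at $N_k$ whenever $\sum_{i>k}\varepsilon_i\le\eta_k$. Set $\varepsilon_{k+1}=\min_{0\le j\le k}2^{j-k-1}\eta_j$. This rule respects the restrictions from all stages.

In the run for $F_{k+1}$, write $s=s_{N_k}$, $h=h_{k+1}$ and $y=P_{C_{k+1}}s$. The point $2y$ is a solution, $\|s-2y\|=\|s\|$, and $\|y\|\ge\sqrt{1-4h^2}\,\|s\|$. Apply (5) at $2y$ from the index $N_k$ onward, and use $R_n\to0$. This gives
$$\liminf_n\|s_n\|\ge2\|y\|-\sqrt{1+h^2}\,\|s\|\ge(1-9h^2)\|s\|>m_{k+1}.$$
By (9) and (28), $\operatorname{dist}(s_n,C_{k+1})\to0$. Hence (29) holds with $k+1$ in place of $k$ for all large $n$, and we can choose $N_{k+1}$.

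For $F=\nabla\varphi$ we obtain $\|s_{N_k}\|>\inf_jm_j>0$ for all $k$. By Theorem 1, $u_n\rightharpoonup0$ and $s_n-u_n\to0$. Thus the convergence is not strong. $\square$

## 7. Conclusions

Within the family of Algorithm 1, strong convergence on all solvable monotone polynomial equilibrium problems holds exactly when $1-\theta_n=O(1/n)$. The criterion behind this result, Theorem 2, needs only an operator of finite type and the energy estimates typical of accelerated methods. It also gives strong convergence of the fast Krasnosel'skiĭ–Mann iteration on the class $\mathcal T$ and, together with Lemma 8, the exact parameter condition (25) for the proximal point method.

The proofs use monotonicity on the whole space, so they do not cover the pseudomonotone bifunctions allowed in [5]. They give no rate for the distance to the limit.
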